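# A Ceiling on Collaborative Filtering from User and Item Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jebara predict ratings by maximizing entropy subject to concentration inequalities on user and item averages. This article determines how much the method could gain if every such average were known exactly. Suppose ratings take $K$ values, and the user-only and item-only baselines improve the log-likelihood per rating by a total of at most $J$. Over all complete rating matrices, the largest improvement available to maximum entropy is

$$(1+o(1))\,J\,\frac{\ln(K/J)}{\ln(1/J)}\qquad\text{as } J\to0,$$

uniformly in $K$. Explicit matrices attain this value. For fixed $K$, the ceiling carries over asymptotically to random query sets with more than logarithmically many queries per user and per item. A second, non-asymptotic bound shows that Kendall-type concordance is subadditive under the maximum entropy distribution. Neither bound assumes that parameters or probability ratios are bounded.

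## 1 INTRODUCTION

This article studies the limits of the collaborative filtering method of Huang and Jebara (2010). Their method requires the predicted average of each feature function, for each user and each item, to lie near the corresponding training average. It then selects the feasible predictor closest in relative entropy to the overall rating histogram. One could hope to improve it with sharper inequalities, more features or more data. All three routes lead toward the same ideal program, in which the rating histogram of every user and every item is known exactly.

We measure this program against two baselines. One predicts from the user's histogram, and the other predicts from the item's. On a complete matrix, the ideal program gains at least the sum of their log-likelihood gains. It can gain far more, because the two families of histograms must fit into a single matrix, and this requirement can force individual ratings. The question is how large that effect can be.

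If the baseline gains sum to $J$, the largest possible amplification is asymptotically $1+\ln K/\ln(1/J)$ as $J\to0$. On a fixed rating scale with weak user and item effects, no refinement of the constraints therefore does substantially better than adding the two baseline gains. Amplification by a constant factor larger than one requires polynomially many rating values in $1/J$. We also find the ceiling up to absolute constants for every $J$, and prove an inequality with optimal constants for pairwise ranking.

The excess over the two baselines has been studied as a form of synergy. Rosas et al. (2015) show that the pairwise maximum entropy distribution minimizes synergy among distributions with given pairwise marginals, and they ask for an expression for this minimum. James et al. (2017) discuss the same phenomenon for the AND function. Our result gives a worst-case bound when the two sources are independent. The expansions of Roudi et al. (2009) for binary maximum entropy models need control of normalized correlations, and the stability theory of Lyu and Mukherjee (2024) needs bounded dual parameters. Small mutual information gives no such control, and the extremal matrices below have infinite dual parameters. We know of no earlier sharp bound on the gain that is uniform in the number of rating values.

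Several ingredients have precedents. Gladkov et al. (2020, Remark 2.10) observe that pairwise marginals determine a distribution supported on an additive relation. Our extremal example plants such a relation on a small set of users. The comparison of three signs in Appendix A resembles the Bell-type inequalities of Suppes and Zanotti (1981). The use of random reference points in Appendix B is in the spirit of the coboundary arguments of Linial and Meshulam (2006).

## 2 PROBLEM DESCRIPTION

There are $M$ users, $N$ items and $K\ge2$ rating values. Each cell $(u,v)$ carries an arbitrary rating distribution $g(x|u,v)$. This is the model of Huang and Jebara after conditioning on the user and item descriptors. An ordinary rating matrix is the case where every $g(\cdot|u,v)$ is a point mass.

### 2.1 Assumptions

We first let every cell be a query; sparse queries are treated in Corollary 3. Draw a user $U$ and an item $V$ independently and uniformly, and draw $X$ from $g(\cdot|U,V)$. Write $P$ for the joint distribution and $p(x)$ for the distribution of $X$. Unused rating values can be discarded. The *gain* of a predictor $q(x|u,v)$ is

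$$\mathbb E_P\ln\frac{q(X|U,V)}{p(X)}.$$

The user and item baselines have gains $I(X;U)$ and $I(X;V)$. We call their sum the *one-sided information*.

A predictor is *additive* if it has the form

$$q(x|u,v)\propto\exp\big(a_1(u,x)+a_2(v,x)\big)\tag{1}$$

or is a pointwise limit of such predictors. The solutions of Huang and Jebara (2010, Appendix B) are additive for every choice of features and constraint widths, provided that the prior is the same in every cell, as they recommend.

Let $G$ be the largest gain of an additive predictor. Define $\Gamma(J,K)$ as the supremum of $G$ over all $M$, $N$ and $g$ with one-sided information at most $J$.

### 2.2 Maximum Entropy

Let $\mathcal F$ be the closure of the family of joint distributions proportional to $\exp(a_0(u,v)+a_1(u,x)+a_2(v,x))$. We use the standard duality theorem (Csiszár, 1975; Della Pietra et al., 1997). Exactly one $P^*\in\mathcal F$ has the same three pairwise marginals as $P$. It has the largest entropy among distributions with those marginals, and

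$$\mathrm{KL}(P\|P')=\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|P')\qquad\text{for all }P'\in\mathcal F.$$

Apply this identity to $P'=q/(MN)$ and to $P'=p/(MN)$, and subtract. The best additive predictor is then seen to be $P^*(x|u,v)$, and

$$G=I_{P^*}(X;U,V).\tag{2}$$

Since $U$ and $V$ are independent, $G\ge I(X;U)+I(X;V)$.

The number $G$ also bounds the gain that *any* predictor can guarantee from the histograms alone. Indeed, $P^*$ is consistent with the histograms, and under $P^*$ no predictor gains more than $G$. This is the usual minimax interpretation of maximum entropy (Grünwald & Dawid, 2004).

### 2.3 Likelihood Bound

The main result identifies the ceiling when the one-sided information is small.

**Theorem 1.** *There are absolute constants $C$ and $J_0>0$ such that, for all $K\ge2$ and $0<J\le J_0$, with $L=\ln(1/J)$,*

$$\left|\frac{\Gamma(J,K)}{J\,(1+(\ln K)/L)}-1\right|\le C\,\frac{\ln L}{L}.\tag{3}$$

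Section 3.1 gives the construction, and Appendix B proves the upper bound. The latter is a lower bound on log-loss for each individual instance: every additive predictor, even one chosen with full knowledge of $g$, has expected loss at least $H(X)-\Gamma(J,K)$.

**Corollary 2.** *For all $J>0$ and $K\ge2$, the value $\Gamma(J,K)$ is within absolute constant factors of*

$$\min\left\{\ln K,\;J\left(1+\frac{\ln K}{\ln(2+1/J)}\right)\right\}.$$

To see this, take $J_0$ small enough that the right side of (3) is at most $1/2$ for $J\le J_0$. That range then follows from the theorem. For $J>J_0$, we have $\Gamma(J_0,K)\le\Gamma(J,K)\le\ln K$, so both expressions have order $\ln K$.

The ceiling persists when only a sparse random set of cells is queried.

**Corollary 3.** *Fix $K$ and $\gamma>0$. Consider a sequence of complete $M\times N$ rating matrices $(x_{uv})$ with one-sided information at most $J$. Put each cell in the query set $Q$ independently with probability $\rho$, where $\rho\min(M,N)/\ln(M+N)\to\infty$. With probability tending to one, every additive predictor $q$ satisfies*

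$$\frac1{|Q|}\sum_{(u,v)\in Q}\ln\frac{q(x_{uv}|u,v)}{p(x_{uv})}\le\Gamma(J+\gamma,K)+\gamma .$$

Appendix C contains the proof. The predictor may depend on $Q$ and on all the ratings, so the statement covers every way of choosing constraints from training data.

### 2.4 Concordance Bound

For ranking, there is a bound with no dependence on $K$. Let $(Y,X)$ and $(Y',X')$ be independent copies of a pair of random variables. Define the *concordance* $\tau(X;Y)$ as the total variation distance between the distributions of $(Y,X,Y',X')$ and $(Y,X',Y',X)$. Equivalently,

$$\tau(X;Y)=\max_s\ \mathbb E\,s(Y,X,Y',X'),\tag{4}$$

where $s$ ranges over $[-1,1]$-valued functions that change sign when the two ratings are exchanged. Kendall's (1938) coefficient uses the particular function $s=\operatorname{sgn}(Y-Y')\operatorname{sgn}(X-X')$.

**Theorem 4.** *For every $M$, $N$, $K$ and $g$,*

$$\tau_{P^*}(X;U,V)\le\tau(X;U)+\tau(X;V).\tag{5}$$

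Appendix A proves this inequality. Its right side is the same under $P$ and $P^*$.

For binary ratings, $\tau(X;Y)=2p(1)p(2)(2\,\mathrm{AUC}_Y-1)$. Here $\mathrm{AUC}_Y$ is the area under the ROC curve of the best score based on $Y$, with ties counted as one half. When both ratings occur, (5) therefore reads

$$\mathrm{AUC}^*_{U,V}-\tfrac12\le\big(\mathrm{AUC}_U-\tfrac12\big)+\big(\mathrm{AUC}_V-\tfrac12\big).\tag{6}$$

The left side is computed under $P^*$, so it limits what the histograms can guarantee. A particular matrix with those histograms may permit a better ranking.

**Corollary 5.** *If the one-sided information is at most $J$, then $\tau_{P^*}(X;U,V)\le\sqrt{8J}$. In particular, if maximum entropy recovers a rating matrix exactly, then*

$$J\ge\frac18\Big(1-\sum_xp(x)^2\Big)^2.$$

To prove this, note that any $s$ in (4) has mean zero when its four arguments are drawn independently from their marginals. The variational formula for relative entropy and Hoeffding's lemma give $\kappa\,\tau(X;Y)\le2I(X;Y)+\kappa^2/2$ for all $\kappa\ge0$. Hence $\tau(X;Y)\le2\sqrt{I(X;Y)}$, and (5) gives the first claim. If $X$ is a function of $(U,V)$, then $\tau(X;U,V)=1-\sum_xp(x)^2$, which gives the second.

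## 3 EXAMPLES

This section shows that the two bounds are asymptotically attained. Both constructions are deterministic rating matrices.

### 3.1 Sum Ratings

Let $n=\lfloor K/2\rfloor\ge K/3$. Declare a rational fraction $\epsilon$ of the users *active*. Divide the active users equally among types $1,\dots,n$, and do the same for all items. An active user of type $i$ gives an item of type $j$ the rating $i+j$. Inactive users always give the rating $1$.

This matrix is additive. For $x\ge2$, set $a_2(v,x)=-\beta(x-2j)^2$. For those same ratings, set $a_1(u,x)=-\beta(x-2i)^2$ if $u$ is active and $a_1(u,x)=-\beta^2$ otherwise. Finally, set $a_2(v,1)=0$, and let $a_1(u,1)$ be $-\beta^2$ for active users and $0$ for inactive users. As $\beta\to\infty$, predictor (1) converges to the matrix. Thus $G=H(X)$.

Let $S$ be the sum of two independent uniform variables on $\{1,\dots,n\}$, and let $h$ be the binary entropy function. Then

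$$G=h(\epsilon)+\epsilon H(S),\qquad I(X;U)=G-\epsilon\ln n,\qquad I(X;V)=\epsilon\,(H(S)-\ln n).$$

Since $\ln n\le H(S)\le\ln(2n)$,

$$I(X;U)+I(X;V)\le h(\epsilon)+2\epsilon\ln2,\qquad G\ge h(\epsilon)+\epsilon\ln(K/3).\tag{7}$$

At $\epsilon=1$, at most two bits of one-sided information produce a gain of at least $\ln(K/3)$.

For small $J$, choose $\epsilon<1/2$ to solve $h(\epsilon)+2\epsilon\ln2=J$, and approximate it from below by rationals. The estimate $h(\epsilon)=\epsilon\ln(1/\epsilon)+O(\epsilon)$ gives $\epsilon=(1+O(\ln L/L))J/L$. By (7),

$$\Gamma(J,K)\ge J+\epsilon\ln(K/12)\ge\Big(1-O\Big(\frac{\ln L}{L}\Big)\Big)J\Big(1+\frac{\ln K}{L}\Big).$$

This proves the lower bound in Theorem 1.

### 3.2 Binary Ratings

Fix a rational $\alpha\in[0,1]$. Mark a fraction $\alpha\epsilon$ of the users and a fraction $(1-\alpha)\epsilon$ of the items. A cell has rating $1$ if its user or its item is marked, and rating $2$ otherwise.

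The rating is a threshold of a sum, so the matrix is additive and $\mathrm{AUC}^*_{U,V}=1$. The one-sided scores satisfy

$$2\,\mathrm{AUC}_U-1=\frac{\alpha\epsilon}{p(1)}\to\alpha,\qquad 2\,\mathrm{AUC}_V-1=\frac{(1-\alpha)\epsilon}{p(1)}\to1-\alpha$$

as $\epsilon\to0$. Hence (6) becomes an equality in the limit, however the concordance is divided between users and items.

## 4 DISCUSSION

The baseline gains and the size of the rating scale impose a ceiling on what concentration constraints can deliver. When $J$ is small and $\ln K$ is small compared with $\ln(1/J)$, that ceiling is essentially the sum of the baseline gains. To pass it, a method must leave the additive family. One way is to use a low-rank model as a cell-dependent prior, in line with Huang and Jebara's suggestion that the two approaches be combined.

The constants in Theorem 1 were not optimized, and the theorem gives no useful numerical bound for a data set such as Movielens. Theorem 4 holds at every signal strength. We have not determined the exact value of $\Gamma(J,K)$ for moderate $J$. In particular, the least one-sided information that permits exact recovery as $\max_xp(x)\to0$ is only placed between $1/8$ and $2\ln2$ by our results.

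## A Concordance Proof

The idea is to draw two ratings and exchange their users, their items or their values. Each exchange reverses exactly two of three interaction terms.

The distribution $P^*$ is a limit of positive members of $\mathcal F$. By adjusting $a_0$, these can be given a uniform $(U,V)$ marginal. Mutual information and concordance are continuous, so it suffices to prove both upper bounds for such positive distributions. For Theorem 1, apply the bound with $J'>J$ along the approximating sequence and then let $J'\downarrow J$.

Throughout Appendices A and B, $P$ is therefore a positive member of $\mathcal F$ with $U$ and $V$ independent. Let $\lambda$ be the product of its three single-variable marginals. After redefining the $a_k$, we can write

$$f=P/\lambda=e^{\ell},\qquad \ell(u,v,x)=a_0(u,v)+a_1(u,x)+a_2(v,x).$$

For a pair of triples $\omega=((u,v,x),(u',v',x'))$, define

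$$D_1=a_1(u,x)+a_1(u',x')-a_1(u,x')-a_1(u',x).$$

Define $D_0$ and $D_2$ in the same way from $a_0$ and $a_2$. Put $t_k=\tanh(D_k/2)$ and $\pi=t_0t_1t_2$. An unadorned $\mathbb E$ refers to $\mathbb P=P\otimes P$.

Exchanging $x$ and $x'$ reverses $D_1$ and $D_2$, preserves $D_0$, and divides $\mathbb P(\omega)$ by $e^{D_1+D_2}$. The other two exchanges act analogously. Since $1+t_k=e^{D_k/2}/\cosh(D_k/2)$, it follows that

$$\mathbb P(\omega)=\mu(\omega)\,(1+t_0)(1+t_1)(1+t_2),$$

where $\mu>0$ is invariant under all three exchanges. Write $\langle F\rangle=\sum_\omega\mu(\omega)F(\omega)$.

Expand the product and average over the exchanges. For an odd function $\psi$, a function $F$ of $(|t_0|,|t_1|,|t_2|)$, and $\{k,l,m\}=\{0,1,2\}$, this gives

$$\mathbb E\,\psi(t_k)=\langle\psi(t_k)(t_k+t_lt_m)\rangle,\qquad \mathbb EF=\langle(1+\pi)F\rangle.\tag{8}$$

Independence of $U$ and $V$ makes $t_0$ symmetric, so also

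$$\mathbb E\,\psi(t_0)=0.\tag{9}$$

*Proof of Theorem 4.* Let $\theta_k=\operatorname{sgn}t_k$ and $B_k=\theta_k(t_k+t_lt_m)$. Compute the total variation distance and then average over the exchange of items:

$$\tau(X;U,V)=\big\langle(1+t_0)|t_1+t_2|\big\rangle=\Big\langle\tfrac12(1+t_0)|t_1+t_2|+\tfrac12(1-t_0)|t_1-t_2|\Big\rangle.$$

Suppose $|t_1|\ge|t_2|$. Then $|t_1\pm t_2|=\theta_1(t_1\pm t_2)$, so the last integrand equals $B_1$. Moreover,

$$B_0+B_2\ge(|t_0|+|t_2|)(1-|t_1|)\ge0.$$

The case $|t_2|>|t_1|$ is symmetric. The integrand is thus always at most $B_0+B_1+B_2$. Equations (8), (9) and (4) now give

$$\tau(X;U,V)\le\mathbb E\theta_0+\mathbb E\theta_1+\mathbb E\theta_2\le\tau(X;U)+\tau(X;V).\qquad\square$$

## B Likelihood Proof

The proof has three stages. We first show that $f$ is usually close to one. We then bound its large values by functions of pairs, whose expectations are controlled by the one-sided information. Finally, we show that $U$ and $V$ are almost independent given $X$.

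Let $r_0=1$, $r_1(u,x)$ and $r_2(v,x)$ be the densities of the three pairwise marginals of $P$ relative to those of $\lambda$. With $\phi(t)=t\ln t-t+1$, put $I_k=\mathbb E_\lambda\phi(r_k)$. Thus $I_0=0$ and $I_1+I_2\le J$.

Set $L=\ln(1/J)$ and $\eta=(\ln L)/L$. The symbols $\lesssim$, $O(\cdot)$ and $C$ involve only absolute constants, and $J$ is below a sufficiently small absolute constant.

Write $d^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$ for the squared Hellinger distance. It is at most $\mathrm{KL}(\nu\|\nu')$ and does not increase under marginalization. If $\nu'$ is the image of a positive distribution $\nu$ under an involution, then

$$d^2(\nu,\nu')\le\sum\frac{(\nu-\nu')^2}{\nu+\nu'}=2\,\mathbb E_\nu\tanh^2\Big(\frac12\ln\frac{\nu}{\nu'}\Big).\tag{10}$$

### B.1 Typical Values

**Lemma 6.** *The following estimates hold:*

$$\mathbb E_{\lambda\otimes\lambda}t_k^2\lesssim J\quad(k=0,1,2),\qquad d^2(P,\lambda)\lesssim J,\qquad \mathbb Et_0^2\le2\,\mathbb E|\pi|.$$

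*Consequently, $\lambda(|\ell|>1)\lesssim J$ and $P(f>2)\lesssim J$.*

*Proof.* Let $\sigma=t_0^2+t_1^2+t_2^2$. We claim that $\sigma+3\pi\ge\sigma(1+\pi)/3$. This is clear for $\pi\ge0$. For $\pi=-y<0$, the arithmetic–geometric mean inequality gives $3y\le\sigma y^{1/3}$, and $1-y^{1/3}\ge(1-y)/3$. By (8) and (9),

$$\mathbb E\sigma\le3\langle\sigma+3\pi\rangle=3(\mathbb Et_1+\mathbb Et_2).\tag{11}$$

The four variables entering $t_k$ have relative entropy $2I_k$ from their product distribution, under which $t_k$ is symmetric. Use the variational formula and the inequality $\cosh z\le1+z^2$ on $[-1,1]$. For $0<\kappa\le1$, they give

$$\kappa\,\mathbb Et_k\le2I_k+\kappa^2\,\mathbb E_{\lambda\otimes\lambda}t_k^2.$$

Applying $\nu'\le2\nu+2(\sqrt\nu-\sqrt{\nu'})^2$ to the same two distributions yields

$$\mathbb E_{\lambda\otimes\lambda}t_k^2\le2\,\mathbb Et_k^2+4I_k.$$

With $\kappa=1/12$, inequality (11) now gives $\mathbb E\sigma\le73J+\mathbb E\sigma/2$. Hence $\mathbb E\sigma\le146J$, which proves the first estimate.

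After the ratings in $\omega$ are exchanged, its first triple has distribution $\lambda$. Therefore (10) gives

$$d^2(P,\lambda)\le2\,\mathbb E\tanh^2\frac{D_1+D_2}2\le2\,\mathbb E(|t_1|+|t_2|)^2\lesssim J.$$

For the third estimate, observe that

$$t_0^2+\pi-(1+\pi)(t_0^2-2|\pi|)=\pi(1-t_0^2)+2|\pi|(1+\pi)\ge0.$$

When $\pi=-y<0$, this follows from $1-t_0^2\le1-y^2\le2(1-y)$. Hence

$$0=\mathbb Et_0=\langle t_0^2+\pi\rangle\ge\mathbb Et_0^2-2\,\mathbb E|\pi|.$$

The two consequences follow from $d^2(P,\lambda)=\mathbb E_\lambda(\sqrt f-1)^2$. $\square$

### B.2 Large Values

**Lemma 7.** *There are functions $w_0(u,v)$, $w_1(u,x)$ and $w_2(v,x)$ with values in $[1,1/J]$ such that*

$$\lambda(w_k>t)\lesssim J/t\qquad(t\ge4)\tag{12}$$

*and, at every triple,*

$$\min(f,1/J)\lesssim w_0w_1w_2.\tag{13}$$

*Proof.* The argument treats the three coordinates symmetrically. Call a user, item or rating value *bad* if the conditional $\lambda$-probability of $|\ell|>1$, given that coordinate, exceeds $1/8$. By Lemma 6, the bad values of each coordinate have marginal probability $O(J)$. Also $\lambda(|\ell|>1)\le1/8$ for small $J$.

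Let $y$ be a pair on which $a_k$ is defined. Set $R_k(y)=\max(r_k(y),1)$ if neither coordinate of $y$ is bad, and $R_k(y)=1$ otherwise. Define

$$s_k(y)=\lambda\{y':D_k(y,y')\le\ln R_k(y)+6\},\qquad w_k=\min(R_k/s_k,\,1/J).$$

We have $s_k>0$ because $D_k(y,y)=0$. We verify (12) for $k=1$; the other cases are the same.

First suppose that neither $u$ nor $x$ is bad. For $(u',v',x')\sim\lambda$, we have

$$D_1((u,x),(u',x'))=\ell(u,v',x)-\ell(u,v',x')-\ell(u',v',x)+\ell(u',v',x').$$

By Markov's inequality, the first term exceeds $\ln(8r_1(u,x))$ with probability at most $1/8$. Each remaining term exceeds one in absolute value with probability at most $1/8$. Since $\ln8+3<6$, we obtain $s_1(u,x)\ge1/2$, and so $w_1\le2\max(r_1,1)$. For $t\ge4$, these pairs contribute at most

$$\lambda(r_1>t/2)\le I_1/\phi(t/2)\lesssim J/t.$$

Next fix a bad user $u$, and let $A=\{x:s_1(u,x)<1/t\}$. Draw $x,x',u'$ independently from their marginals. Exchanging $x$ and $x'$ reverses $D_1$, so

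$$\tfrac12\,p(A)^2\le\Pr\big(x,x'\in A,\ D_1((u,x),(u',x'))\le0\big)\le p(A)/t.$$

Thus $p(A)\le2/t$. Summing over bad users gives a contribution of $O(J/t)$. The same argument with the coordinates interchanged handles bad rating values. This proves (12).

For (13), fix $(u,v,x)$. Draw reference pairs $(u_0,v_0)$, $(u_1,x_1)$ and $(v_2,x_2)$, with all six coordinates independent and distributed according to their marginals. Expanding $\ell$ verifies the identity

$$\ell(u,v,x)=D_0((u,v),(u_0,v_0))+D_1((u,x),(u_1,x_1))+D_2((v,x),(v_2,x_2))+\Phi-\Psi,\tag{14}$$

where

$$\begin{aligned}\Phi&=\ell(u,v_0,x_1)+\ell(u_0,v,x_2)+\ell(u_1,v_2,x),\\ \Psi&=\ell(u_1,v_2,x_1)+\ell(u_0,v_2,x_2)+\ell(u_0,v_0,x_1)-\ell(u_0,v_2,x_1).\end{aligned}$$

The variable $e^\Phi$ is a product of three independent variables of mean one. Each triple in $\Psi$ has distribution $\lambda$, so $\Pr(\Psi<-4)\le C_0J$ for an absolute constant $C_0$.

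The event that all three $D_k$ in (14) are at most their thresholds $\ln R_k+6$ has probability $s=s_0s_1s_2$. If $s\le2C_0J$, then $\prod_k(R_k/s_k)\ge1/(2C_0J)$. Otherwise, with probability at least $s/2$ this event occurs together with $\Psi\ge-4$. In that case, (14) gives

$$\Phi\ge\ell(u,v,x)-\ln(R_0R_1R_2)-22.$$

As $e^\Phi$ has mean one, it follows that $f(u,v,x)\le2e^{22}\prod_k(R_k/s_k)$.

In both cases, $\min(f,1/J)\lesssim\prod_k(R_k/s_k)$. Every factor is at least one, so this remains true when the factors are capped at $1/J$. $\square$

**Lemma 8.** *(a) For $J^{-1/8}\le T\le1/J$,*

$$P(f>T)\le(1+O(\eta))\,\frac{J}{\ln T}.$$

*(b) If an event $E$ satisfies $P(E)\lesssim J/L$, then*

$$\mathbb E_P\Big[\mathbf 1_E\ln\frac{\min(f,1/J)}{r_1r_2}\Big]\lesssim\eta J.$$

*Proof.* Write $\ln_+z=\max(\ln z,0)$, and let $\xi_k=\ln_+(w_k/L^2)$. Young's inequality $r\xi\le\phi(r)+e^\xi-1$ and (12) give

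$$\mathbb E_P\xi_k=\mathbb E_\lambda[r_k\xi_k]\le I_k+\frac1{L^2}\int_{L^2}^{1/J}\lambda(w_k>t)\,dt\le I_k+O(J/L).$$

On $\{f>T\}$, inequality (13) implies $\sum_k\xi_k\ge\ln T-6\ln L-O(1)$. Since $\ln T\ge L/8$, Markov's inequality proves (a).

For (b), put $z_k=(w_k/r_k)\mathbf 1[w_k>8r_k]$. The condition $w_k>8r_k$ forces $w_k>4$ or $r_k<1/2$. Using (12) and $\lambda(r_k<1/2)\le I_k/\phi(1/2)$, we get

$$\mathbb E_Pz_k\le\mathbb E_\lambda\big[w_k\mathbf 1[w_k>4]\big]+4\lambda(r_k<1/2)\lesssim JL.$$

Let $m=P(E)$, which we may assume is positive. By (13), the inequality $w_k/r_k\le8+z_k$, and Jensen's inequality conditional on $E$, the expectation in (b) is at most

$$Cm+3m\ln(8+CJL/m).$$

This expression increases with $m$, and it is $O(\eta J)$ when $m\lesssim J/L$. $\square$

### B.3 Conditional Independence

Let $\bar P=r_1r_2\lambda$, so that $\bar P(u,v,x)=p(x)P(u|x)P(v|x)$. This is the naive Bayes distribution.

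**Lemma 9.** $d^2(P,\bar P)\lesssim J/L$.

*Proof.* Set $T=J^{-1/8}$. Under $\lambda\otimes\lambda$, the blocks $(u,u')$, $(v,v')$ and $(x,x')$ are independent, and each $t_k$ depends on a different pair of blocks. Two applications of Cauchy–Schwarz and Lemma 6 give

$$\mathbb E_{\lambda\otimes\lambda}|\pi|\le\prod_k\big(\mathbb E_{\lambda\otimes\lambda}t_k^2\big)^{1/2}\lesssim J^{3/2}.$$

Split according to whether either triple has $f>T$. Lemmas 6 and 8(a) then yield

$$\mathbb Et_0^2\le2\,\mathbb E|\pi|\le4P(f>T)+2T^2\,\mathbb E_{\lambda\otimes\lambda}|\pi|\lesssim J/L.\tag{15}$$

Now draw $x\sim p$, and draw $(u,v)$ and $(u',v')$ independently from $P(\cdot,\cdot|x)$. Exchanging $v$ and $v'$ divides the probability by $e^{D_0}$, and the triple $(u,v',x)$ has distribution $\bar P$. By (10),

$$d^2(P,\bar P)\le2\,\mathbb E_0[ff't_0^2].$$

Here $f=f(u,v,x)$ and $f'=f(u',v',x)$, and $\mathbb E_0$ draws the five coordinates independently from their marginals.

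The region $\max(f,f')>T$ contributes at most $2P(f>T)\lesssim J/L$ to this expectation. Elsewhere,

$$ff'\le2f+2f'+\tilde f\tilde f',\qquad\text{where }\tilde f=f\,\mathbf 1[2<f\le T].$$

The average of $f$ over $x$ is one, and $t_0$ does not depend on $x$. The terms $2f+2f'$ therefore contribute at most $4\,\mathbb Et_0^2\lesssim J/L$, by (15). For the last term, apply Cauchy–Schwarz conditional on $x$ and use the conditional independence of $\tilde f$ and $\tilde f'$:

$$\mathbb E_0[\tilde f\tilde f't_0^2]\le\mathbb E_\lambda[\tilde f^2]\,(\mathbb Et_0^4)^{1/2}\le T\,P(f>2)\,(\mathbb Et_0^2)^{1/2}\lesssim J^{11/8}.$$

This is also $O(J/L)$. $\square$

*Proof of the upper bound in Theorem 1.* Both $f$ and $r_1r_2$ have $\lambda$-mean one. By (2),

$$G-I_1-I_2=\mathbb E_P\ln\frac f{r_1r_2}=\mathbb E_\lambda\Big[r_1r_2\,\phi\Big(\frac f{r_1r_2}\Big)\Big].$$

Let $E=\{f>4r_1r_2\}$. On $E$, we have $(\sqrt f-\sqrt{r_1r_2})^2\ge f/4$, so Lemma 9 gives $P(E)\lesssim J/L$.

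For $t\le4$, use $\phi(t)\le(t-1)^2\le9(\sqrt t-1)^2$. For $t>4$, use $\phi(t)\le t\ln t$. Since $\ln f=\ln\min(f,1/J)+\ln_+(Jf)$, we obtain

$$G\le J+9\,d^2(P,\bar P)+\mathbb E_P\Big[\mathbf 1_E\ln\frac{\min(f,1/J)}{r_1r_2}\Big]+\mathbb E_P\ln_+(Jf).$$

The two middle terms are at most $O(\eta J)$, by Lemmas 9 and 8(b).

Only the last term involves $K$. Let $m_x=P(f>1/J,\ X=x)$ and $m=\sum_xm_x$. We have $f\le1/p(x)$ and $m_x\le p(x)$. Hence, with zero terms omitted,

$$\mathbb E_P\ln_+(Jf)\le\sum_xm_x\ln\frac J{m_x}\le m\ln K+m\ln\frac Jm.$$

Lemma 8(a) gives $m\le(1+O(\eta))J/L$. The function $m\ln(J/m)$ increases for $m<J/e$, so its value here is $O(\eta J)$. Altogether,

$$G\le J+(1+O(\eta))\frac{J\ln K}{L}+O(\eta J).$$

Together with Section 3.1, this proves (3). $\square$

## C Sparse Query Proof

*Proof of Corollary 3.* A predictor could have very large losses on cells outside $Q$. We handle this by clipping its losses and altering the few ratings on which clipping occurs. By continuity, it is enough to treat predictors (1) with finite parameters.

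Fix an integer $B\ge\ln K$. The loss in cell $(u,v)$ is $\ln\sum_ye^{\Delta_{uvy}}$, where $\Delta_{uvy}$ is the score of rating $y$ minus the score of $x_{uv}$. Each $\Delta_{uvy}$ is linear in the $K(M+N)$ parameters. Let $c_{uv}$ be the minimum of this loss and $B$, and let $\bar c$ be its average over all cells.

Call two predictors equivalent if they agree on every comparison $\Delta_{uvy}\ge k/B$ with $k$ an integer and $|k|\le B^2$. A collection of $n$ half-spaces in dimension $D$ produces at most $(n+1)^D$ membership patterns. For fixed $K$ and $B$, there are therefore $\exp(O((M+N)\ln(M+N)))$ equivalence classes.

Equivalent predictors have clipped losses within $1/B+Ke^{-B}$ of each other in every cell. Indeed, if some $\Delta_{uvy}\ge B$, both clipped losses equal $B$. Otherwise, the terms with $\Delta_{uvy}\ge-B$ agree within a factor $e^{1/B}$. The remaining terms add at most $Ke^{-B}$ to a sum that is at least one.

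Put $\delta_B=3/B+2Ke^{-B}$. Apply Bernstein's inequality to $|Q|$ and to one representative of each class. The assumption on $\rho$ permits a union bound. With probability tending to one, the average of $c_{uv}$ over $Q$ is then at least $\bar c-\delta_B$ for every predictor.

Also $\sum_xp(x)\ln^2p(x)\le K$. By Chebyshev's inequality, the query average of $\ln(1/p(x_{uv}))$ is at most $H(X)+\delta_B$ with probability tending to one. On these events, every predictor has query gain at most

$$H(X)-\bar c+2\delta_B.\tag{16}$$

If $\bar c>H(X)$, this is at most $2\delta_B$. Otherwise, at most a fraction $(\ln K)/B$ of the cells have loss at least $B$. In each such cell, replace the rating by the predictor's most likely value, whose loss is at most $\ln K\le B$. The predictor's mean loss on the altered matrix is at most $\bar c$.

Entropy on $K$ symbols has a concave modulus of continuity. By Jensen's inequality, the alteration changes each of $H(X)$, $H(X|U)$ and $H(X|V)$ by at most some $\omega_B$. This number depends only on $K$ and $B$, and it tends to zero as $B\to\infty$. The altered matrix thus has one-sided information at most $J+4\omega_B$, and

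$$H(X)-\bar c\le\Gamma(J+4\omega_B,K)+\omega_B.$$

Substitute this into (16), and choose $B$ so that $4\omega_B+2\delta_B\le\gamma$. $\square$
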